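# Price Experimentation by Market Makers: A Direct Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main theorem of Leach and Madhavan (1990): when excess demand is multiplicatively separable and disturbances are normal, every dynamically optimal opening price is at least as informative as every myopic price. As originally stated, the theorem has an exception. We show that it fails exactly when two myopic prices differ in informativeness and it is optimal never to change the quote, and we prove it in all other cases. The proof compares an optimal strategy with copies of itself in which the first observation is rescaled and shifted. It uses neither convexity of the value function nor any theorem on the comparison of experiments.

## 1 Introduction

A market maker's quote determines both his current reward and how much the resulting order flow tells him about demand. Leach and Madhavan (1990), hereafter LM, study the trade-off between the two. Their main result, Theorem 3 of the working paper, says that a forward-looking market maker departs from myopic pricing only toward prices that produce more informative order flow.

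Results of this kind descend from the model of experimental consumption in Grossman, Kihlstrom and Mirman (1977). Following that paper, LM write the value function as a supremum of linear functions of beliefs, construct a kernel relating two normal experiments, and apply the theorem of Blackwell (1953). The shortest earlier argument we know comes from the control literature; see White and Harrington (1980), Rieder (1991), and the account in Krishnamurthy (2017, Theorem VI.1). It establishes convexity of the value function, expresses each posterior under the weaker signal as an average of posteriors under the stronger one, and applies Jensen's inequality inside Bellman's equation. Both routes end with a weak inequality between continuation values. That is not enough for LM's statement, which compares *all* optimal prices with *all* myopic prices and must therefore deal with ties.

The contribution of this paper is to replace these steps with one averaging identity, equation (7) below, which involves no posterior beliefs. When the myopic price is unique, the theorem follows at once. When it is not, the equality case of the same identity shows that the theorem can fail only if a fixed price is optimal. Such failures do occur, and we characterize them exactly.

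The ingredients are classical. Imitating a weaker signal by adding noise to a stronger one is the idea behind the easy half of Blackwell's theorem. Related comparisons of strategies appear in Mansour, Slivkins, Syrgkanis and Wu (2016) and, for normal signals, in Liang, Mu and Syrgkanis (2017). Averaging over translations comes from the theory of location experiments; see Boll (1955) and Torgersen (1972). That the optimal reward per round cannot fall with the horizon is a familiar observation in bandit problems. Our step is to treat each realization of the added noise as a separate strategy, so that a tie makes almost all of these strategies optimal. We have not found this treatment of ties, or the resulting characterization, in earlier work. No result from the papers just cited is assumed.

Section 2 sets out the model and the results, Section 3 applies them to two markets, and Section 4 concludes. Proofs are in the Appendix.

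## 2 The Model

Trading takes place in rounds $t=0,\dots,T$, where $T\ge1$. In round $t$ the market maker quotes $p_t\in I=[0,\bar p]$ and observes the excess demand

$$z_t=f(p_t,\beta)+\epsilon_t,\qquad f(p,\beta)=\psi_0(p)+\psi_1(\beta)\psi_2(p).\tag{1}$$

The unknown parameter $\beta$ is drawn from a prior $\mu_0$ with finite support $B$. The disturbances are $N(0,\sigma^2)$ with $\sigma>0$, independent of each other and of $\beta$. The functions $\psi_0$ and $\psi_2\ge0$ are continuous. LM's multiplicative model is the case where $\psi_0$ is constant and $\psi_2>0$. Observing $z_t$ amounts to observing the *signal*

$$x_t=z_t-\psi_0(p_t)=\psi_1(\beta)\psi_2(p_t)+\epsilon_t,$$

so $\psi_2(p)$ measures the informativeness of the price $p$.

Utility in a round is $u(p,\beta,z)$, and its mean in state $b$ is $\phi(p,b)=E[u(p,b,f(p,b)+\epsilon_0)]$. We assume that $\phi$ is finite and continuous in $p$. This makes explicit the regularity on which LM rely for the existence of optimal prices (their footnote 10).

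### 2.1 Myopic Pricing

The single-period expected utility and the set of myopic prices are

$$U(p)=E[\phi(p,\beta)],\qquad P^M=\operatorname{argmax}_{p\in I}U(p).$$

### 2.2 Intertemporal Pricing

A *strategy* $(p_0,\gamma)$ consists of an opening price and Borel rules $p_t=\gamma_t(x_0,\dots,x_{t-1})\in I$ for $t\ge1$. Past prices are determined by past signals, so these rules can use the whole trading history. Given a discount factor $\delta\in[0,1]$, the *payoff* of a strategy is

$$E\sum_{t=0}^T\delta^t\phi(p_t,\beta).\tag{2}$$

Let $V_T$ be the largest payoff, and let $P^*$ be the set of opening prices of optimal strategies. This set is nonempty and compact, and it is the set that LM define through Bellman's equation. The routine check is recorded at the end of the Appendix.

A *fixed-price strategy* quotes the same price $q$ in every round. Its payoff is $A_TU(q)$, where $A_T=1+\delta+\dots+\delta^T$.

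**Lemma 1** *If $p\in P^*$, $q\in P^M$ and $\psi_2(p)\le\psi_2(q)$, then $p\in P^M$ and $q\in P^*$.*

**Proof:** See Appendix.

The market maker can quote $q$, blur the signal until it looks like one generated by $p$, and carry on as though he had quoted $p$. His expected utility in later rounds is unchanged, so $q$ cannot be strictly better in the first.

#### 2.2.1 When Learning Is Passive

The first consequence is LM's Theorem 1.

**Theorem 1** *Let $f$ be any demand function that is differentiable in $p$, with $\partial f/\partial p$ independent of $\beta$. Then $P^*=P^M$.*

**Proof:** See Appendix.

Here all prices are equally informative, and there is nothing to gain by giving up current utility.

#### 2.2.2 The Direction of Active Learning

Define

$$\psi_2^*=\min_{p\in P^*}\psi_2(p),\qquad \psi_2^M=\max_{p\in P^M}\psi_2(p).$$

LM's Theorem 3 asserts that $\psi_2^*\ge\psi_2^M$. Some qualification is needed. Take $I=[0,3]$, $B=\{1,2\}$, $f(p,\beta)=4-\beta(1+p)$ with $\psi_2(p)=1+p$, and $u=(p-3/2)^2$. Then $P^*=P^M=\{0,3\}$, so $\psi_2^*=1$ while $\psi_2^M=4$. The gap in the original proof is that its final inequality, their (57), is weak and gives no contradiction. The next lemma identifies what such a tie entails.

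**Lemma 2** *If $p\in P^*$, $q\in P^M$ and $\psi_2(p)<\psi_2(q)$, then quoting $q$ in every round is optimal.*

**Proof:** See Appendix.

If a little added noise costs the market maker nothing, then neither does an arbitrarily large amount. His first observation is then worthless, and this turns out to imply that he gains nothing from learning at all. We can now state the main result.

**Theorem 2** *For excess demand of the form (1), $\psi_2^*\ge\psi_2^M$ if and only if at least one of the following holds:*

*(a) $\psi_2$ is constant on $P^M$, as it is when the myopic price is unique;*

*(b) no fixed-price strategy is optimal.*

**Proof:** See Appendix.

Because the condition is necessary as well as sufficient, Theorem 2 establishes LM's inequality in every instance of the model in which it is true.

## 3 Applications of the Results

The following examples illustrate the two conditions of Theorem 2.

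### 3.1 Example 1: Linear Demand with Unknown Slope

Let $f(p,\beta)=\psi_0-\beta p$ with $\psi_0$ constant and $\beta>0$. Let $u=(p-v_0)z$, where $v_0$ is the expected liquidation value. This is LM's first example. Here $U$ is a strictly concave quadratic, so (a) holds. Since $\psi_2(p)=p$, every optimal opening price is at least the myopic price. The price $p=0$, at which $\psi_2$ vanishes, needs no separate treatment.

### 3.2 Example 2: An Unknown Clearing Price

Suppose that $\delta>0$, $\psi_2>0$, $f$ is strictly decreasing in $p$, and there are at least two states. Suppose also that the states have distinct clearing prices $\theta(b)\in I$, defined by $f(\theta(b),b)=0$. The values $\psi_1(b)$ are then distinct as well. For a risk-neutral market maker with $u=(p-\theta(\beta))z$, the function $\phi(p,b)=(p-\theta(b))f(p,b)$ is zero at $p=\theta(b)$ and negative elsewhere.

Consider a fixed price $q$. Of the two states with extreme values of $\psi_1$, at least one, say $b$, has $\theta(b)\ne q$. Suppose $\psi_1(b)$ is the largest value; the other case is symmetric. Comparing normal tails gives $\Pr[\beta=b\mid x_0>L]\to1$ as $L\to\infty$. Change the strategy by quoting $\theta(b)$ in round 1 when $x_0>L$. The expected gain conditional on this event tends to $-\delta\phi(q,b)>0$, so the change is profitable for large $L$.

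Thus (b) holds, and $\psi_2^*\ge\psi_2^M$ however many myopic prices there are.

## 4 Conclusions

In the separable model with normal disturbances, the direction of price experimentation can be found without studying how beliefs evolve. A more informative quote lets the market maker reproduce the future that a less informative quote would have given him. The same comparison shows that ties can upset the ranking of optimal and myopic prices only when learning has no value.

Normality enters the two lemmas in a limited way. Lemma 1 uses the fact that a scaled-down disturbance can be restored to its original law by adding independent noise. Lemma 2 also uses the integrability of the disturbance and the fact that the added noise has an everywhere positive density.

## APPENDIX

**Proof of Lemma 1:** Let $(p,\gamma)$ be optimal. Let $c(x,b)$ be the expectation of $\sum_{t=1}^T\delta^t\phi(p_t,b)$ in state $b$ when the rules $\gamma$ are run with the number $x$ as their first argument. This is a bounded Borel function.

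Write $\psi_2(p)=\rho\,\psi_2(q)$ with $0\le\rho\le1$, and let $X=\psi_1(\beta)\psi_2(q)+\epsilon_0$ be the signal produced by opening with $q$. For each real $k$, consider the strategy that opens with $q$ and then runs $\gamma$ with $\rho X+k$ as its first argument. Its payoff satisfies

$$J(k)=U(q)+E[c(\rho X+k,\beta)]\le V_T,\tag{3}$$

while the payoff of $(p,\gamma)$ is

$$V_T=U(p)+E[c(\psi_1(\beta)\psi_2(p)+\epsilon_0,\beta)].\tag{4}$$

Take a variable

$$K\sim N\big(0,(1-\rho^2)\sigma^2\big)\tag{5}$$

independent of everything else. Then

$$\rho X+K=\psi_1(\beta)\psi_2(p)+(\rho\epsilon_0+K),\tag{6}$$

where the last term is $N(0,\sigma^2)$ and independent of $\beta$. Comparing (3) with (4) gives

$$E[V_T-J(K)]=U(p)-U(q).\tag{7}$$

The integrand on the left is nonnegative, and the right side is nonpositive because $q\in P^M$. Hence $U(p)=U(q)$, and $J(K)=V_T$ almost surely. The first equality gives $p\in P^M$ and the second gives $q\in P^*$. ∎

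**Proof of Theorem 1:** Fix $b_0\in B$. The difference $f(p,\beta)-f(p,b_0)$ does not depend on $p$, so (1) holds with $\psi_0=f(\cdot,b_0)$ and $\psi_2\equiv1$. Lemma 1 then applies to every $p\in P^*$ and $q\in P^M$. ∎

**Proof of Lemma 2:** Keep the notation of the proof of Lemma 1. Now $\rho<1$, so $K$ has a positive density and $J(k)=V_T$ for Lebesgue-almost every $k$.

With their first argument frozen at a constant $k$, the rules $\gamma$ form a strategy for the problem with one round fewer. Hence $E[c(k,\beta)]\le\delta V_{T-1}$. If $|c|\le C$, translating an interval by $y$ changes the integral of $c(\cdot,b)$ over it by at most $2C|y|$. Integrating (3) over $[0,L]$ therefore gives

$$LV_T=LU(q)+E\int_0^Lc(\rho X+k,\beta)\,dk\le LU(q)+L\delta V_{T-1}+2C\,E|X|.$$

Dividing by $L$ and letting $L\to\infty$,

$$V_T\le U(q)+\delta V_{T-1}.\tag{8}$$

A strategy for rounds $0,\dots,T-1$ with payoff $w$ has some round with expected utility at least $w/A_{T-1}$. Repeating that round's quote in round $T$ yields a payoff of at least $w+\delta^Tw/A_{T-1}=A_Tw/A_{T-1}$. Thus $V_{T-1}/A_{T-1}\le V_T/A_T$. Since $\delta A_{T-1}=A_T-1$, inequality (8) now gives

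$$V_T\le U(q)+(1-1/A_T)V_T.$$

That is, $V_T\le A_TU(q)$, which is the payoff from always quoting $q$. ∎

**Proof of Theorem 2:** If $\psi_2^*<\psi_2^M$, choose $p\in P^*$ and $q\in P^M$ with $\psi_2(p)<\psi_2(q)$. Lemma 1 puts $p$ in $P^M$, so (a) fails. Lemma 2 shows that (b) fails.

Conversely, suppose both fail. Some fixed price is optimal, and any myopic price held fixed pays at least as much, so $P^M\subseteq P^*$. Since $\psi_2$ is not constant on $P^M$, we get $\psi_2^*\le\min_{P^M}\psi_2<\psi_2^M$. ∎

**The recursive definition of $P^*$:** This is the standard optimality principle, which LM take as given. We include it to show that optimal strategies exist and that the two definitions of $P^*$ agree.

Let $g(\mu,p,x)$ be the posterior formed from belief $\mu$ after price $p$ and signal $x$. It is continuous because the normal density is positive and continuous. Put $W_{-1}=0$, and for $s\ge0$ define

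$$Q_s(p,\mu)=\sum_{b\in B}\mu(b)\Big\{\phi(p,b)+\delta E\big[W_{s-1}\big(g(\mu,p,\psi_1(b)\psi_2(p)+\epsilon_0)\big)\big]\Big\},\qquad W_s(\mu)=\max_{p\in I}Q_s(p,\mu).$$

LM's optimal opening prices are the maximizers of $Q_T(\cdot,\mu_0)$. By induction, dominated convergence and compactness, $Q_s$ and $W_s$ are continuous. The least maximizer of $Q_s(\cdot,\mu)$ is therefore lower semicontinuous in $\mu$, and hence Borel.

For any strategy, let $\mu_t$ be the posterior before round $t$. Conditioning on the history gives

$$E[Q_{T-t}(p_t,\mu_t)]=E[\phi(p_t,\beta)]+\delta E[W_{T-t-1}(\mu_{t+1})].$$

Multiplying by $\delta^t$ and summing shows that the payoff (2) equals

$$W_T(\mu_0)-\sum_{t=0}^T\delta^tE\big[W_{T-t}(\mu_t)-Q_{T-t}(p_t,\mu_t)\big].$$

Every term in the sum is nonnegative. Whatever the opening price, the terms with $t\ge1$ vanish if the least maximizer is quoted from round 1 on. Hence $V_T=W_T(\mu_0)$ is attained, and $P^*=\operatorname{argmax}_pQ_T(p,\mu_0)$, which is nonempty and compact. ∎
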